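\documentclass[12pt,a4paper,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\al}{\alpha}
\newcommand{\ffi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\lue}{\mathrm{LUE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{The link between last-passage percolation and the smallest LUE eigenvalues for non-exponential weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

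\begin{abstract}
For exponential weights in an $M\times N$ box, $M\ge N$, the weight left uncovered by the best $N-k$ disjoint paths has the law of the sum of the $k$ smallest eigenvalues of LUE. We find, up to a logarithm, how far this identity extends to non-negative i.i.d.\ weights whose distribution function is $x+O(x^2)$ at the origin. Let $m=k+M-N=o(N)$. The two laws merge if $km^5\log^3(2k)=o(N^3)$, and for uniform weights they do not merge unless $km^5=o(N^3)$. In particular, the shortest row of the RSK shape has Tracy--Widom fluctuations with the LUE normalisation for $1\ll M-N\ll N^{3/5}$, and this range is optimal. For fixed $M-N$, we represent the Bessel point process by minima over Young tableaux filled with Poisson points.
\end{abstract}

\section{Introduction}

Let $M\ge N$ and let $\mathbf A$ be an $N\times M$ matrix of independent standard complex Gaussian variables. The law of $\mathbf A\mathbf A^*$ is the Laguerre Unitary Ensemble $\lue(N,M)$. Writing $a=M-N$, its eigenvalues $0<\mu_1<\dots<\mu_N$ have a density proportional to
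\begin{equation}\label{dens}
\prod_{i<j}(\mu_j-\mu_i)^2\prod_i\mu_i^{a}e^{-\mu_i}.
\end{equation}
Given non-negative weights $w=(w_{i,j})$ on $\{1,\dots,M\}\times\{1,\dots,N\}$, let $H_r$ be the largest weight collected by $r$ disjoint north-east paths, with $H_0=0$. As usual, the $p$-th path may be taken to run from $(1,p)$ to $(M,N-r+p)$. Since $H_N$ is the total weight,
\[
S_k(w)=H_N-H_{N-k}
\]
is the least weight that $N-k$ paths can leave uncovered. The difference $\nu_k=S_k-S_{k-1}$ is the $k$-th shortest row of the Robinson--Schensted--Knuth (RSK) shape of $w$. Starting from an observation of Johansson \cite{J}, Doumerc \cite[Section 3.2]{D} showed that for i.i.d.\ standard exponential weights
\begin{equation}\label{iden}
\big(S_k(w)\big)_{1\le k\le N}\overset{d}{=}(\mu_1+\dots+\mu_k)_{1\le k\le N}.
\end{equation}
He then let $M\to\infty$ with $N$ fixed, and represented the eigenvalues of GUE by suprema of Brownian increments over arrays of ordered times. In that limit only the mean and the variance of the weights matter.

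Here we ask how much of (\ref{iden}) survives for other weights when the box is nearly square, so that no Brownian approximation is available. It turns out that the bottom of the spectrum survives, and that the density of the weights at the origin takes the place of their moments. If this density is Lipschitz near $0$ and equal to $1$ at $0$, then (\ref{iden}) remains asymptotically true for $S_k$ until
\[
k\,(k+M-N)^5\asymp N^3,
\]
up to a power of $\log(2k)$. Uniform weights show that one cannot go further. In a square the threshold is thus $k\approx N^{1/2}$, and for bounded $k$ it is exactly $M-N\asymp N^{3/5}$. We also obtain the counterpart of Doumerc's representation at the hard edge, in which Poisson processes replace Brownian motions.

Section \ref{comp} contains the comparison theorem and a discussion of earlier work. Section \ref{cons} deals with the limit laws and the Poisson representation. The comparison theorem is proved in Section \ref{proofs}.

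\section{The comparison theorem}\label{comp}

From now on $w$ is an array of i.i.d.\ standard exponential variables. If $F$ is the distribution function of a law on $[0,\infty)$, put
\[
\ffi(x)=\inf\{t\ge0:\ F(t)\ge1-e^{-x}\}.
\]
The array $\ffi(w)$ has i.i.d.\ entries of law $F$. We measure the defect in (\ref{iden}) by
\[
\Delta=\sup_{t}\big|\dP\big(S_k(\ffi(w))\le t\big)-\dP(\mu_1+\dots+\mu_k\le t)\big|.
\]
For $0<\al\le1$, set
\[
m=k+a,\qquad R=k^{1/3}m^{2/3}\Big(\frac mN\Big)^{\al},\qquad
\ell=\begin{cases}1&\text{if }\al<1,\\ \log(2k)&\text{if }\al=1.\end{cases}
\]

\begin{thm}\label{main}
There is an absolute constant $c_0>0$ such that the following holds whenever $k\ge1$ and $m\le c_0N$. The constants $c,C>0$ depend only on $F$ and $\al$.
\begin{enumerate}
\item[(i)] If $F(x)=x+O(x^{1+\al})$ as $x\downarrow0$, then
\begin{equation}\label{coupl}
\dE\min\big(|S_k(\ffi(w))-S_k(w)|,\,1\big)\le C\,km\Big(\frac mN\Big)^{1+\al}\ell
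\end{equation}
and $\Delta\le C\sqrt{R\ell}$.
\item[(ii)] If $\ffi(x)-x$ has constant sign and $|\ffi(x)-x|\ge\kappa\min(x,1)^{1+\al}$ for some $\kappa>0$ and all $x>0$, then
\[
\Delta\ge c\min(R,1)\qquad\text{and}\qquad\Delta\ge1-CR^{-2/5}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Part (i) needs no moment assumption. Both hypotheses hold for $\ffi(x)=x+x^{1+\al}$, and they hold with $\al=1$ for the uniform law on $[0,1]$, where $\ffi(x)=1-e^{-x}$. For such weights, if $\al<1$ or if $k$ is bounded,
\[
\Delta\to0\quad\Longleftrightarrow\quad R\to0 .
\]
When $\al=1$ we have $R^3=km^5/N^3$. For uniform weights in a square and $k\le c_0N$, this gives $\Delta\to0$ if $k^2\log(2k)/N\to0$, and $\Delta\to1$ if $k^2/N\to\infty$. We do not know whether the logarithm can be removed. Part (ii) concerns the identity (\ref{iden}) as it stands, and does not exclude universal fluctuations around a different centring.
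\end{rem}

The idea of the proof is as follows. There are $km$ uncovered sites, and their average weight is of order $m/N$. One therefore expects $\ffi$ to move $S_k$ by $km(m/N)^{1+\al}$, which is $R$ times its standard deviation. The difficulty is to rule out a larger contribution from a minority of heavy uncovered sites. We lower the $n$ heaviest of them. The optimal configuration stays optimal, so the operation can be undone and multiplies probabilities by at most $C^n$. By (\ref{iden}) and a lower tail bound for LUE, it cannot decrease $S_k$ very much, and hence these sites were not very heavy. Modifying weights along an optimal path is a classical device in first-passage percolation, see \cite{BK}.

Earlier universality results in this setting concern the top of the spectrum in thin boxes. They begin with \cite{GW} and \cite{D} for fixed $N$, and \cite{BS,BM,MZ} allow $N$ to be a small power of $M$. At the bottom of the spectrum, the closest work is \cite{DMO,OO}, where $\nu_1$ is identified with a first-passage time and studied for solvable weights. Hard-edge laws also occur for last-passage times with solvable inhomogeneous weights \cite{BO}. We know of no earlier fluctuation result for the shortest rows with general weights in nearly square boxes.

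\section{Consequences for the bottom of the spectrum}\label{cons}

\subsection{The soft edge}

Suppose that $a\to\infty$ and $a/N\to0$. Li, Valk\'o and Xu \cite[Theorem 1]{LVX} proved that, for fixed $k$,
\begin{equation}\label{airy}
\Big((a/2)^{-4/3}N\big((\sqrt M-\sqrt N)^2-\mu_j\big)\Big)_{1\le j\le k}
\end{equation}
converges in law to the $k$ largest points of the Airy point process. The first of these has the GUE Tracy--Widom law.

\begin{cor}
Let $F(x)=x+O(x^2)$ at the origin, and let $a\to\infty$ with $a=o(N)$. If $a=o(N^{3/5})$, then (\ref{airy}) has the same limit when $\mu_j$ is replaced by $\nu_j(\ffi(w))$. For uniform weights, the condition $a=o(N^{3/5})$ is necessary for this convergence, even when $k=1$.
\end{cor}

\begin{proof}
By (\ref{coupl}), $\nu_j(\ffi(w))-\nu_j(w)$ is $O(a^3/N^2)$ in probability, which is $o(a^{4/3}/N)$. Conversely, the Tracy--Widom law is continuous, so convergence for $k=1$ forces $\Delta\to0$. By Theorem \ref{main}(ii), $(a+1)^{5/3}/N\to0$.
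\end{proof}

\subsection{The hard edge}

We first describe the uncovered sites. By a \emph{tableau} we mean an array $T(p,q)\in\{1,\dots,N\}$, with $1\le p\le k$ and $1\le q\le m$, which is strictly increasing in $p$ and weakly increasing in $q$. Its \emph{sites} are the $km$ distinct points
\begin{equation}\label{sites}
\big(M+1+p-q-T(p,q),\ T(p,q)\big).
\end{equation}
We write $z\in T$ if $z$ is one of them.

\begin{lem}\label{tab}
For every non-negative array $u$, we have $S_k(u)=\min_T\sum_{z\in T}u_z$.
\end{lem}

For $k=1$ this is the first-passage formula of \cite{DMO}. In general it is a tropical form of the description of the geometric RSK shape by rectangular loop Schur functions, see \cite{BFPS}. We include a direct argument.

\begin{proof}
Take $r=N-k$ disjoint paths and prolong them horizontally on both sides in the strip $\dZ\times\{1,\dots,N\}$. The line $i+j=s$ has $k$ vacant sites, at heights $h_1(s)<\dots<h_k(s)$. From $s$ to $s+1$ each occupied height increases by $0$ or $1$. With $h_0=0$, this is equivalent to
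\[
h_{p-1}(s)<h_p(s+1)\le h_p(s).
\]
The conditions on the endpoints are equivalent to $h_p(s)=r+p$ for $s\le r+p$ and $h_p(s)=p$ for $s>M+p$. These vacant sites are outside the box. For the remaining $M-r=m$ values of $s$, the $p$-th vacant site is inside the box, since $p\le h_p\le r+p$. Hence $T(p,q)=h_p(M+1+p-q)$ defines a bijection from families of paths onto tableaux, and the uncovered sites are (\ref{sites}).
\end{proof}

Now fix $a\ge0$. Let $(\Pi_d)_{d\in\dZ}$ be independent Poisson processes of unit intensity on $[0,1]\times\dR_+$. Put $\Theta_0=0$ and
\[
\Theta_k=\min\sum_{p=1}^k\sum_{q=1}^{k+a}x_{p,q},
\]
where the minimum is over all choices of points $(t_{p,q},x_{p,q})\in\Pi_{q-p}$ such that $t_{p,q}$ is increasing in $p$ and in $q$.

\begin{thm}\label{bessel}
The sequence $\big(4(\Theta_k-\Theta_{k-1})\big)_{k\ge1}$ has the law of the Bessel point process of parameter $a$, listed in increasing order. If $F$ is regularly varying of index $1$ at $0$, then for fixed $k$ and $a$, with $c_N=1/\ffi(1/N)$,
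\begin{equation}\label{hard}
\big(c_NS_j(\ffi(w))\big)_{1\le j\le k}\overset{d}{\underset{N\to\infty}{\longrightarrow}}(\Theta_j)_{1\le j\le k}.
\end{equation}
When $a=0$, this condition on $F$ is necessary for (\ref{hard}) to hold with some sequence $c_N>0$.
\end{thm}

\begin{proof}
Realise the weights by
\[
Nw_{M+1-d-j,\,j}=\min\Big\{x:\ (t,x)\in\Pi_d,\ \tfrac{j-1}N<t\le\tfrac jN\Big\}.
\]
They are indeed independent standard exponential variables. Fix a realisation and a height $x_*>\Theta_k$. Finitely many points of the processes $\Pi_d$, $-k<d<k+a$, have height at most $x_*$. For large $N$ they lie in different strips $(\frac{j-1}N,\frac jN]\times\dR_+$. The tableaux all of whose sites satisfy $Nw_z\le x_*$ then correspond exactly to the admissible choices among these points.

By inversion of regular variation \cite{BGT}, $c_N\ffi(x/N)\to x$ for every $x>0$. So the rescaled weight of each of these finitely many tableaux tends to $\sum x_{p,q}$. Any other tableau has rescaled weight at least $c_N\ffi(x_*/N)\to x_*$. Thus $c_NS_k(\ffi(w))\to\Theta_k$ almost surely for every $k$, which proves (\ref{hard}).

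Next take $\ffi(x)=x$. The vector $(4N\mu_j)_{j\le k}$ converges in law to the $k$ smallest points of the Bessel process \cite{F,RR}, so (\ref{iden}) gives the first assertion. Finally, if $a=0$, then $S_1$ is the minimum of $N$ weights and $\Theta_1$ is standard exponential. In this case (\ref{hard}) says that $NF(x/c_N)\to x$ for all $x>0$, and necessity is Gnedenko's criterion for minima \cite{BGT}.
\end{proof}

Theorem \ref{main} also controls individual rows away from the edge. Let $a$ be fixed, $F(x)=x+O(x^2)$ and $k^3\log(2k)=o(N)$. By (\ref{coupl}), $\nu_k(\ffi(w))-\nu_k(w)=o(k/N)$ in probability. Since $k/N$ is the scale of the spacings near $\mu_k$, the gaps between rows of such indices are asymptotically those of LUE.

\section{Proofs}\label{proofs}

We assume $m\le c_0N$ with $c_0$ small enough, and write
\[
S=S_k(w),\qquad L=km,\qquad\rho=\frac mN,\qquad\sigma=\frac{k^{2/3}m^{4/3}}N .
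\]
Note that $L\rho^{1+\al}=\sigma R$. The norm in $L^p(\dP)$ is denoted by $\|\cdot\|_p$.

\subsection{Estimates for LUE}

The estimates must be uniform across the transition from the hard edge to the soft edge, so we prove them. All constants in this subsection are absolute. Put
\[
a_*=\max(a,1),\quad D=N+\frac{a_*}2,\quad y_j=2\sqrt{D\mu_j},\quad
U(y)=\frac{a_*^2-1/4}{y^2}+\frac{y^2}{16D^2}.
\]
Let $b<b_+$ be the positive roots of $U=1$. Then $b^2+b_+^2=16D^2$, $b\asymp a_*$, and
\begin{equation}\label{fact}
1-U(y)=\Big(1-\frac{b^2}{y^2}\Big)\frac{b_+^2-y^2}{16D^2}.
\end{equation}
The point $b$ is the edge of the spectrum. The typical distance from $y_l$ to $b$ will be $d_l=l^{2/3}(l+a)^{1/3}$. Set
\[
\cN(t)=\#\{j:y_j\le b+t\},\qquad X=b^{-1/2}\sum_j(b-y_j)_+^{3/2}.
\]

\begin{lem}\label{count}
\begin{enumerate}
\item[(i)] $\|\cN(d_l)\|_2\le Cl$ for all real $l\ge1$, and $\dE\,\#\{j:y_j\le t\}\le t+1$ for $t\ge0$.
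\item[(ii)] $\dE e^{cX}\le C$.
\item[(iii)] $\|y_l-b\|_4\le Cd_l$ for $1\le l\le2m$.
\end{enumerate}
\end{lem}

\begin{proof}
Adding a column to $\mathbf A$ makes the spectra of $\lue(N,N)$ and $\lue(N,N+1)$ interlace. The case $a=0$ therefore follows from $a=1$, and we assume $a\ge1$.

The Laguerre functions $x^{a/2}e^{-x/2}L_n^a(x)$ are eigenfunctions of $-\partial x\partial+x/4+a^2/(4x)$ with eigenvalues $n+(a+1)/2$. After the change of variable $x=y^2/(4D)$, it follows that $(y_j)$ is determinantal, and that its kernel $K$ is the spectral projection on $[0,1]$ of the operator $\cH=-\partial^2+U$ on $L^2(0,\infty)$. In particular, $\cN(t)$ is distributed as a sum of independent Bernoulli variables \cite{HKPV}.

By (\ref{fact}), $\gamma=-U'(b)$ is of order $1/b$. Convexity gives $U(y)\ge1-\gamma(y-b)$. The Feynman--Kac formula then yields, for every $\tau>0$,
\[
K(y,y)\le e^{\tau}e^{-\tau\cH}(y,y)\le(4\pi\tau)^{-1/2}\exp\big(\tau\gamma(y-b)+\gamma^2\tau^3/12\big).
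\]
Write $u=\gamma^{1/3}(y-b)$. Choose $\gamma^{2/3}\tau=1/(2+u)$ if $u\ge-1$, and $\gamma^{2/3}\tau=2|u|^{1/2}$ otherwise. We get
\[
K(y,y)\le C\gamma^{1/3}(2+u)^{1/2}\quad(u\ge-1),\qquad
K(y,y)\le C\gamma^{1/3}e^{-\frac43|u|^{3/2}}\quad(u<-1).
\]
Using only $U\ge0$ and $\tau=1$, we also have $K(y,y)\le1$. Hence $\dE\cN(t)\le C+C\min(b^{-1/2}t^{3/2},t)$. Since $\Var\cN(t)\le\dE\cN(t)$, this proves (i).

For $f\ge0$, Hadamard's inequality gives $\dE\prod_j(1+f(y_j))\le\exp\int f(y)K(y,y)\,dy$. The choice $1+f=\exp((-u)_+^{3/2})$ proves (ii). It follows that $\|(b-y_1)_+\|_4\le Cb^{1/3}\le Cd_1$, so for (iii) it remains to bound $(y_l-b)_+$.

Let $0<t\le D/2$ and $\lambda(t)=t^{3/2}(b+t)^{-1/2}$. On $I=[b+t/2,b+t]$ we have $|U'|\le C/(b+t)$ and, by (\ref{fact}), $1-U\ge v$, where $v=t/(5(b+t))$. Consider a subinterval of $I$ with centre $y_0$ and length $\eps=Bv^{-1/2}$. Let $f$ be a fixed smooth bump, rescaled to this subinterval and normalised in $L^2$. Then
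\[
\|(\cH-U(y_0))f\|_{L^2}\le\frac C{\eps^2}+\frac{C\eps}{b+t}\le Cv\Big(\frac1{B^2}+\frac B{\lambda(t)}\Big).
\]
Fix $B$ large. For $\lambda(t)$ above a constant, the right side is at most $v/2$. Chebyshev's inequality for the spectral measure of $f$ then gives $\langle f,Kf\rangle\ge3/4$. There are at least $c\lambda(t)$ disjoint such subintervals, so
\[
\dE\cN(t)\ge\Tr(\mathbf 1_IK\mathbf 1_I)\ge c\lambda(t).
\]
Now $\lambda(sd_l)\ge csl$ for $s\ge1$. Chernoff's bound gives $\dP(y_l>b+sd_l)\le e^{-csl}$ for $C\le s\le D/(2d_l)$, and also $\dP(y_l>b+D/2)\le e^{-cN}$. The last event contributes $O(1)$ to the fourth moment, by the Cauchy--Schwarz inequality and $y_l^2\le4D\Tr\mathbf A\mathbf A^*$. This proves (iii).
\end{proof}

\begin{lem}\label{var}
We have $\dE S\asymp L\rho$ and $\Var S\asymp\sigma^2$. The law of $S$ has a density bounded by $C/\sigma$.
\end{lem}

\begin{proof}
By (\ref{iden}), $4DS$ has the law of $G=y_1^2+\dots+y_k^2$. We must show that $\dE G\asymp km^2$ and $\Var G\asymp(md_k)^2$.

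\emph{The mean.} Lemma \ref{count}(iii) gives $\|y_k\|_4\le Cm$, so $\|G\|_2\le Ckm^2$. For the lower bound, first let $m$ be large. If $a\ge k$, then $y_1\ge b/2$ with probability at least $1/2$, by (iii). If $a<k$, then by (i) there are at most $k/2$ points below $k/8$ with probability at least $1/2$. If $m$ is bounded, it suffices that $\dE G\ge4$. This holds because $\mu_1$ dominates the smallest eigenvalue of $\lue(N,N)$, whose mean is $1/N$.

\emph{Upper bound on the variance.} Write the density of $(y_j)$ on $\{0<y_1<\dots<y_N\}$ as $e^{-\Psi}$. It is proportional to $\prod_{i<j}(y_j^2-y_i^2)^2\prod_iy_i^{2a+1}e^{-y_i^2/(4D)}$, so the Hessian form of $\Psi$ is
\[
Q(v)=2\sum_{i<j}\Big[\frac{(v_i-v_j)^2}{(y_i-y_j)^2}+\frac{(v_i+v_j)^2}{(y_i+y_j)^2}\Big]+\sum_iv_i^2\Big(\frac{2a+1}{y_i^2}+\frac1{2D}\Big).
\]
The Brascamp--Lieb inequality \cite{BL} states that $\Var G\le\dE\sup_{Q(v)\le1}(\nabla G\cdot v)^2$. Suppose $Q(v)\le1$. Let $\bar v_l$ be the average of $v_1,\dots,v_l$, and let $W_l=y_l-y_1$. Keeping only the indices up to $l$ in $Q$, we find
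\begin{equation}\label{hess}
\sum_{i\le l}v_i^2\le\frac{y_l^2}{l+a},\qquad\sum_{i\le l}(v_i-\bar v_l)^2\le\frac{W_l^2}l .
\end{equation}
Consequently $|\bar v_l|\le y_l/l$, $|\bar v_l-\bar v_{2l}|\le W_{2l}/l$ and $\sum_{i\le k}|v_i-\bar v_k|\le W_k$. Let $l_*$ be the term of the sequence $k,2k,4k,\dots$ that lies in $[m,2m)$. Telescoping along this sequence gives
\[
|\nabla G\cdot v|\le2y_k\Big(W_k+k\sum_{l=2^ik<l_*}\frac{W_{2l}}l+k\,\frac{y_{l_*}}{l_*}\Big).
\]
For $l\le2m$ we have $\|W_l\|_4\le Cl^{2/3}m^{1/3}$. So the bracket has $L^4$ norm at most $Cd_k$, and $\Var G\le C(md_k)^2$.

\emph{Lower bound on the variance.} By Lemma \ref{count}(iii) and the bounds on $\dE G$ and $\|G\|_2$, we can fix $B\ge1$ such that $\dE(G;\,y_k\le b+Bd_k)\ge\frac12\dE G$. Take a smooth $\chi$ with values in $[0,1]$ and $|\chi'|\le2/d_k$, equal to $1$ up to $b+Bd_k$ and to $0$ beyond $b+2Bd_k$. The function $V(y)=y\chi(y)$ satisfies $0\le V\le\min(y,Cm)$ and $|V'|\le Cm/d_k$. Put
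\[
\delta=\sum_i\big(V(y_i)\,\partial_i\Psi-V'(y_i)\big).
\]
This function is smooth and bounded, and $e^{-\Psi}$ vanishes on the boundary of the chamber. Integration by parts gives $\dE\delta=0$ and
\[
\dE(G\delta)=2\,\dE\sum_{i\le k}y_i^2\chi(y_i)\ge ckm^2,\qquad
\dE\delta^2=\dE\Big[Q\big((V(y_i))_i\big)+\sum_iV'(y_i)^2\Big].
\]
In the last expression, the terms indexed by $i$ or by a pair $i<j$ vanish unless $y_i\le b+2Bd_k$. A single-index term is at most $C(m+m^2/d_k^2)$. A pair term is at most $Cm^2/\max(d_k,y_j-b)^2$. By Lemma \ref{count}(i), $\|\cN(2Bd_k)\|_2\le Ck$ and
\[
\Big\|\sum_j\frac1{\max(d_k,y_j-b)^{2}}\Big\|_2\le C\sum_{l=k,2k,4k,\dots}\frac{l}{d_l^2}\le\frac{Ck}{d_k^2}.
\]
Since $km\le(km/d_k)^2$, we obtain $\dE\delta^2\le C(km/d_k)^2$. The Cauchy--Schwarz inequality now gives $\Var G\ge c(md_k)^2$.

\emph{The density.} The density (\ref{dens}) is log-concave on the ordered chamber. By Pr\'ekopa's theorem, $\mu_1+\dots+\mu_k$ has a log-concave density. Such a density is bounded by the inverse of its standard deviation \cite[Lemma 5.5]{LV}.
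\end{proof}

\begin{lem}\label{tail}
The inequality
\[
\dP\big(S<\dE S-C\rho L^{\theta}t^{1-\theta}\big)\le e^{-t}
\]
holds with $\theta=1/2$ for all $t\ge1$, and with $\theta=1/3$ for all $t\ge k^2$.
\end{lem}

\begin{proof}
For $s\ge0$, let $\dP_s$ be the law of $(y_j)$ tilted by $e^{-sG}$. The tilt increases the Hessian, so the Brascamp--Lieb inequality and the first bound in (\ref{hess}) give $\Var_sG\le(4k/m)\,\dE_sy_k^4$. Each factor $(y_j^2-y_i^2)_+^2$ is log-supermodular. Hence increasing functions of $(y_j)$ are positively correlated under $\dP$, by the FKG inequality \cite{KR}. It follows that $\dE_sy_k^4\le\dE y_k^4\le Cm^4$. Integrating twice in $s$, we get
\[
\log\dE e^{-s(G-\dE G)}\le Cs^2km^3,
\]
which proves the case $\theta=1/2$.

Next, Lemma \ref{count}(iii) gives $\dE G\le kb^2+Ckmd_k$, and H\"older's inequality gives
\[
G\ge kb^2-2b\sum_{j\le k}(b-y_j)_+\ge kb^2-2k^{1/3}b^{4/3}X^{2/3}.
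\]
Thus $\dE G-G\le Ck^{1/3}m^{4/3}(k^2+X)^{2/3}$. The case $\theta=1/3$ follows from Lemma \ref{count}(ii).
\end{proof}

\subsection{The weights on an optimal tableau}

Fix $A\ge1$ and $x_0>0$ with $Ax_0^{\al}\le\al/64$. Constants may now depend on $A$, $x_0$ and $\al$. The function
\[
\psi(x)=\min(x,x_0)-A\min(x,x_0)^{1+\al}
\]
is non-decreasing and satisfies $0\le\psi(x)\le x$. Order the tableaux once and for all, and let $T(w)$ be the first one that minimises $\sum_{z\in T}\psi(w_z)$.

\begin{prop}\label{key}
The sum $\Xi=\sum_{z\in T(w)}\min(w_z,x_0)^{1+\al}$ satisfies $\dE\,\Xi\le CL\rho^{1+\al}\ell$.
\end{prop}

\begin{proof}
Let $x_1>\dots>x_L$ be the values of $w$ on $T(w)$, and let $x_i=0$ for $i>L$. Put $\xi_i=\min(x_i,x_0)$ and $\zeta_i=\min(x_i,x_0/2)$ for $i\ge1$. By optimality,
\begin{equation}\label{opt}
\sum_i\xi_i=S_k(\psi(w))+A\Xi\le S+A\Xi .
\end{equation}

\emph{Step 1: lowering the heaviest weights.} Let $g(y)=\frac{x_0}4(1-e^{-y})$. For $n\le L$, obtain $w^{(n)}$ from $w$ by replacing $x_i$ with $x_{n+1}+g(x_i-x_{n+1})$ for $1\le i\le n$. For $n>L$ put $w^{(n)}=w^{(L)}$. We claim that, for every Borel set $E$,
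\begin{equation}\label{abs}
\dP(w^{(n)}\in E)\le B^n\,\dP(w\in E),\qquad B=4e^{x_0/4}/x_0 .
\end{equation}
It suffices to treat $n\le L$. Partition the space of weights according to the tableau $T=T(w)$ and the set $J$ of its $n$ heaviest sites. The modification only lowers weights on $T$, so the $\psi$-weight of any other tableau decreases by no more than that of $T$. Hence $T$ is still the first minimiser. The order of the weights on $T$ is also preserved. Each piece of the partition is therefore mapped into itself.

Fix $T$, $J$ and the weights outside $J$; this fixes $x_{n+1}$. The function $g$ sends the exponential law to the uniform law on $(0,x_0/4)$, whose density with respect to the exponential law is at most $B$. Apply this to the $n$ excesses over $x_{n+1}$. The image of the restriction of $\dP$ to a piece then has density at most $B^n$ with respect to $\dP$, and it is supported in the same piece. Summing over the pieces proves (\ref{abs}).

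Let $Y_n=S-S_k(w^{(n)})\ge0$. Then $Y_n\le|S-\dE S|+(\dE S-S_k(w^{(n)}))_+$. By (\ref{abs}), the bound of Lemma \ref{tail} applies to $S_k(w^{(n)})$, with the same centring $\dE S$ and with $B^ne^{-t}$ on the right. Integrating it over $t\ge n(1+\log B)$ and using Lemma \ref{var}, we obtain
\begin{equation}\label{Y}
\|Y_n\|_2\le C\rho L^\theta n^{1-\theta}
\end{equation}
with $\theta=1/2$ for all $n$, and with $\theta=1/3$ for $n\ge k^2$. We have used that $\sigma\le\rho L^\theta n^{1-\theta}$ in both cases.

\emph{Step 2: bounding the ordered weights.} Suppose $x_{n+1}\le x_0/2$. Since $g(y)\le\min(y,x_0)/4$, we have $g(x_i-x_{n+1})\le(\xi_i-x_{n+1})/2$ for $i\le n$. Evaluating $w^{(n)}$ on $T(w)$ gives
\[
S_k(w^{(n)})\le\sum_i\xi_i-\frac12\sum_{i\le n}(\xi_i-x_{n+1}).
\]
By (\ref{opt}), it follows that $\sum_{i\le n}(\xi_i-x_{n+1})\le2(A\Xi+Y_n)$. With $2n-1$ in place of $n$, this implies
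\[
\zeta_n-\zeta_{2n}\le\frac2n\,(A\Xi+Y_{2n-1})
\]
whenever $x_{2n}\le x_0/2$. If $x_{2n}>x_0/2$, the left side is zero and the inequality still holds. Summing along $n,2n,4n,\dots$, we find for $n\le L$
\[
\zeta_n\le\frac{4A\Xi}n+Z_n,\qquad Z_n=2\sum_{j=2^in\le L}\frac{Y_{2j-1}}{j}.
\]
By (\ref{Y}), $\|Z_n\|_2\le C\rho(L/n)^{1/2}$ for all $n$, and $\|Z_n\|_2\le C\rho(L/n)^{1/3}$ for $n\ge k^2$.

\emph{Step 3: summation.} We have $\xi_n\le\min(x_0,2\zeta_n)\le\min(x_0,8A\Xi/n)+2Z_n$. For $u\ge0$,
\[
\sum_{n\ge1}\min(x_0,u/n)^{1+\al}\le\int_0^\infty\min(x_0,u/t)^{1+\al}\,dt=(1+1/\al)\,x_0^\al u .
\]
Therefore
\[
\Xi\le16(1+1/\al)Ax_0^\al\,\Xi+8\sum_{n\le L}Z_n^{1+\al}.
\]
The coefficient of $\Xi$ on the right is at most $1/2$, so $\dE\,\Xi\le16\sum_{n\le L}\|Z_n\|_2^{1+\al}$. If $\al<1$, this is at most
\[
C\rho^{1+\al}\sum_{n\le L}(L/n)^{(1+\al)/2}\le CL\rho^{1+\al}.
\]
If $\al=1$, it is at most
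\[
C\rho^2\sum_{n\le k^2}\frac Ln+C\rho^2\sum_{k^2<n\le L}\Big(\frac Ln\Big)^{2/3}\le CL\rho^2\log(2k).\qedhere
\]
\end{proof}

\subsection{Proof of the comparison theorem}

Write $S'=S_k(\ffi(w))$. By (\ref{iden}), $\Delta$ is the Kolmogorov distance between $S'$ and $S$.

\begin{proof}[Proof of Theorem \ref{main}(i)]
The hypothesis provides $A\ge1$ and $x_0>0$ such that $|\ffi(x)-x|\le Ax^{1+\al}$ on $[0,x_0]$. Decrease $x_0$ so that Proposition \ref{key} applies. Both $\ffi(x)$ and $x$ are at least $\psi(x)$ for all $x\ge0$, and at most $\psi(x)+2Ax^{1+\al}$ for $x\le x_0$.

If $\Xi<x_0^{1+\al}$, all the weights on $T(w)$ are below $x_0$. By Lemma \ref{tab}, both $S$ and $S'$ then lie between $S_k(\psi(w))$ and $S_k(\psi(w))+2A\Xi$. In every case, therefore, $\min(|S'-S|,1)\le C\Xi$. This proves (\ref{coupl}).

To bound $\Delta$, we may assume $R\ell\le1$. Then $\sigma\le R\le2$, so $t=\frac12\sigma\sqrt{R\ell}$ is at most $1$. By (\ref{coupl}) and the density bound of Lemma \ref{var},
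\[
\Delta\le\dP(|S'-S|>t)+\frac{Ct}\sigma\le\frac{C\sigma R\ell}t+\frac{Ct}{\sigma}\le C\sqrt{R\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\hat w=\min(w,1)$ and $\hat S=S_k(\hat w)$. By Lemma \ref{tab}, $S_k$ is monotone and superadditive. So $S'-S$ has constant sign, and Jensen's inequality on the $L$ sites of a tableau gives
\[
|S'-S|\ge\kappa\,S_k(\hat w^{1+\al})\ge\kappa L^{-\al}\hat S^{1+\al}.
\]
An optimal tableau for $\hat w$ has at most $\hat S$ sites with $w_z\ge1$. Given $\hat w$, the excesses $w_z-1$ at these sites have mean $1$. Hence $\dE(S\,|\,\hat w)\le2\hat S$, and for $0<\eta<1$ Markov's inequality gives
\[
\dP\big(S\ge\tfrac12\dE S,\ \hat S\le\eta\,\dE S\big)\le4\eta .
\]
Since $\dE S\ge cL\rho$ and $L\rho^{1+\al}=\sigma R$, there is $c_1>0$ such that
\begin{equation}\label{shift}
\dP\big(S\ge\tfrac12\dE S,\ |S'-S|<c_1\eta^2\sigma R\big)\le4\eta .
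\end{equation}

By Lemma \ref{var}, $\dP(S<\frac12\dE S)\le C(\sigma/(L\rho))^2\le CR^{-2}$. Compare the two distribution functions at $\dE S\pm\frac12c_1\eta^2\sigma R$, choosing the sign of $S'-S$. Chebyshev's inequality and (\ref{shift}) give
\[
1-\Delta\le4\eta+C\eta^{-4}R^{-2}.
\]
For $R>1$, the choice $\eta=R^{-2/5}$ proves the second bound. For $R\le1$ that bound is trivial.

For the first bound, the Paley--Zygmund inequality gives $\dP(S\ge\frac12\dE S)\ge3p$ with an absolute $p>0$. Take $\eta=p/4$, and choose a constant $B$ such that $\dP(|S-\dE S|>B\sigma)\le p$. By (\ref{shift}), with probability at least $p$ we have both $|S-\dE S|\le B\sigma$ and $|S'-S|\ge c\sigma R$.

Let $I$ be the interval with centre $\dE S$ and radius $(B+1)\sigma$. Since $S'-S$ has constant sign, the integral of $|\dP(S\le t)-\dP(S'\le t)|$ over $I$ is the expected length of the part of $I$ lying between $S$ and $S'$. Thus $2(B+1)\sigma\Delta\ge p\,\sigma\min(cR,1)$, which completes the proof.
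\end{proof}

\end{document}
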